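\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1\,\|\,#2\right)}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Convergence for Proximal Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal diffusion models, introduced by Fang, D\'iaz, Buchanan and Sulam, generate samples by discretizing a reverse-time stochastic differential equation implicitly. For step size $h$, their convergence theorem bounds the discretization error in KL divergence by $O(h^2)$ for a fully backward sampler and by $O(h)$ for a hybrid one. We give a short proof of this theorem. Both samplers are instances of one recursion, and after a change of coordinates each step of that recursion only adds Gaussian noise. The error bound then follows from It\^o's formula and one integration by parts. The proof needs none of the original boundary and domination conditions, and it gives the $O(h^2)$ rate for both samplers. A separate short argument also removes the assumption on third derivatives and shows that $\widetilde{\mathcal O}(L\sqrt{d/\varepsilon})$ steps suffice for $L$-Lipschitz scores.
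\end{abstract}

\section{Introduction}

A diffusion model turns noise into data by simulating a reverse-time stochastic differential equation (SDE), usually with an explicit scheme \citep{song2021}. \citet{fang2025} proposed implicit schemes instead, in which each step evaluates a proximal operator of the negative log-density. They proved that their fully backward sampler reaches accuracy $\varepsilon$ in KL divergence after $\widetilde{\mathcal O}(d/\sqrt{\varepsilon})$ steps, and that a hybrid sampler does so after $\widetilde{\mathcal O}(d/\varepsilon)$ steps.

Their proof, the only one we know of, builds on the analysis of the proximal Langevin algorithm by \citet{wibisono2019}. It represents each implicit step by an SDE whose diffusion matrix depends on the state and whose drift contains third derivatives of the log-density. It then differentiates the KL divergence along two Fokker--Planck equations. Justifying that derivative takes extra hypotheses on the unknown law of the sampler, and the hybrid sampler needs a second argument with conditional laws. In all, the proof uses twenty lemmas. Much of this work goes into describing the law of the sampler, which suggests a question.
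\begin{center}
\fbox{Can an implicit sampler be analyzed without deriving an SDE for it?}
\end{center}
We show that it can. An implicit step adds Gaussian noise and then inverts an explicit map. We apply that map to the \emph{exact} reverse process and compare the result with Brownian motion. The whole proof is one proposition and three elementary lemmas, and it treats the two samplers at once. It appears in Appendices~\ref{app:main} and~\ref{app:aux}. We say where its ingredients come from in Section~\ref{sec:heat}, once the notation is in place.

\section{Background}

\paragraph{Forward and reverse processes.}
Let $p_0$ be the target distribution on $\R^d$, and let $p_t$ be the law at time $t$ of the Ornstein--Uhlenbeck (OU) process $d\xi_t=-\xi_t\,dt+\sqrt2\,dW'_t$ with $\xi_0\sim p_0$. Thus $p_t$ is the law of $e^{-t}\xi_0+\sqrt{1-e^{-2t}}\,z$, where $z$ always denotes an independent standard Gaussian vector. For $t>0$ its density is positive and smooth in $(t,x)$. Fix a horizon $T$ and set
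\[
\rho_t=p_{T-t},\qquad s_t=\nabla\ln\rho_t,\qquad b_t(x)=x+2s_t(x).
\]
The reverse process $X_t=\xi_{T-t}$ has law $\rho_t$. By the time-reversal theorem \citep{anderson1982,haussmann1986}, there is a Brownian motion $W$ such that
\begin{equation}\label{eq:reverse}
dX_t=b_t(X_t)\,dt+\sqrt2\,dW_t,\qquad 0\le t<T.
\end{equation}

\paragraph{Proximal samplers.}
Let $h=T/N$, and let $\hX_0,z_0,\dots,z_{N-1}$ be independent standard Gaussian vectors. The samplers of \citet{fang2025} are
\begin{align}
\hX_{k+1}-\hX_k&=h\hX_{k+1}+2h\,s_{(k+1)h}(\hX_{k+1})+\sqrt{2h}\,z_k,\tag{Backward}\\
\hX_{k+1}-\hX_k&=h\hX_{k}+2h\,s_{(k+1)h}(\hX_{k+1})+\sqrt{2h}\,z_k.\tag{Hybrid}
\end{align}
For the step sizes considered here, each equation is the optimality condition of a strongly convex proximal problem, so it determines $\hX_{k+1}$. We write $q_{kh}$ for the law of $\hX_k$. The output has law $q_T$.

\section{Proximal sampling as a heat flow}\label{sec:heat}

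Add $h(\hX_{k+1}-\hX_k)$ to both sides of the hybrid update and divide by $1+h$. Both samplers then read
\begin{equation}\label{eq:common}
\hX_{k+1}-ch\,b_{(k+1)h}(\hX_{k+1})=\hX_k+c\sqrt{2h}\,z_k,
\qquad
c=\begin{cases}1&\text{(backward)},\\ 1/(1+h)&\text{(hybrid)}.\end{cases}
\end{equation}
The right-hand side is the result of running a heat flow from $\hX_k$. The left-hand side is an explicit bijection applied to $\hX_{k+1}$. Bijections preserve KL divergence, so we may apply the same map to the exact process. We therefore follow
\[
Y_t=X_t-c\,(t-kh)\,b_t(X_t),\qquad kh\le t\le(k+1)h.
\]
Its drift is $O(h)$, and its diffusion matrix is within $O(h)$ of that of the heat flow. An integration by parts turns the second discrepancy into another drift of size $O(h)$. The cost in KL divergence is the square of the total drift, which is $O(h^2)$ per unit time.

\paragraph{Remarks.}
The change of coordinates is taken from earlier work. \citet{wibisono2019} and \citet[proof of Lemma~1]{fang2025} use it, with $c=1$, and invert it to obtain the SDE of the sampler. Our comparison with the heat flow is an entropy estimate of the type proved by \citet{bogachev2016}. We derive it by applying It\^o's formula to the logarithm of a semigroup, as \citet[proof of Theorem~2.1]{qian2023} do. The equation for the score along the reverse process is also known \citep{benton2024,conforti2025}. Our contributions are the common form \eqref{eq:common} and the choice to transform the exact process. After that choice the relevant semigroup is Gaussian convolution, whose regularity is automatic.

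\section{Convergence theory}

We state the result informally here. Theorem~\ref{thm:formal} in Appendix~\ref{app:main} gives the exact hypotheses and constants.

\begin{theorem}[Informal]\label{thm:informal}
Let $p_0$ have second moment $M_2$, and let the scores be $L$-Lipschitz with $L\ge1$. Let $C_p$ and $H^2$ be the time-averaged mean squares of the score and of the third derivatives of $\ln p_t$. If $h\le\frac1{8L+4}$ and $T\ge\frac14$, then both samplers satisfy
\[
\KL{p_0}{q_T}\lesssim(d+M_2)e^{-2T}+h^2T\left[d+M_2+L^2C_p+d^2H^2\right].
\]
\end{theorem}

In the same range of $h$ and $T$, \citet[Theorem~2]{fang2025} prove
\begin{equation}\label{eq:original}
\KL{p_0}{q_T}\lesssim(d+M_2)e^{-T}+h^2T\left[(d+M_2+C_p)L^2+d^2H^2\right]+h^4Td^3L^2H^2
\end{equation}
for the backward sampler, and the same bound with the additional term $hTdL^2$ for the hybrid sampler. Theorem~\ref{thm:informal} implies both statements, term by term. It does not use their Assumptions~2--4 on boundary terms and dominated convergence, which confirms their conjecture that these can be dropped.

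The one-step estimate behind the theorem has a further consequence. In Appendix~\ref{app:extra}, which is not needed for \eqref{eq:original}, we replace the bracket in Theorem~\ref{thm:informal} by $M_2+dL^2$. This gives the following step count.

\begin{corollary}\label{cor}
Suppose that the scores are $L$-Lipschitz with $L\ge1$, and that $M_2\lesssim d$. For $0<\varepsilon\le1$, either sampler achieves $\KL{p_0}{q_T}\le\varepsilon$ when
\[
T=\frac12\ln\frac{2(d+M_2)}{\varepsilon}\qquad\text{and}\qquad N\gtrsim L\,T^{3/2}\sqrt{d/\varepsilon}.
\]
\end{corollary}

Second-order KL bounds are also known for explicit schemes, both for Langevin dynamics \citep{mou2022} and for diffusion models \citep{jain2025,jiao2025,wu2026}. The closest to Corollary~\ref{cor} is that of \citet{jiao2025}, who obtain $\widetilde{\mathcal O}(\min\{L,\sqrt d\}\sqrt{d/\varepsilon})$ steps for the DDPM sampler. Their result allows a weaker Lipschitz condition and inexact scores, and it measures the error against a slightly noised target.

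\section{Conclusions and limitations}

In suitable coordinates a proximal diffusion step is a Gaussian convolution, and the convergence theorem reduces to estimating one explicit vector field. The backward and hybrid samplers differ only by a scalar and obey the same bound. Like the original theorem, our results assume exact proximal operators, Lipschitz scores at all times, and $h\lesssim1/L$. They do not cover learned operators or the very large steps used in few-step sampling.

\appendix

\section{Notation}

\paragraph{Linear algebra and calculus.}
The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_\Fr$. The Jacobian of a vector field $v$ is $(\nabla v)_{ij}=\partial_jv_i$. For $t<T$ we write $A_t=\nabla s_t$ for the Hessian of $\ln\rho_t$. The divergence weighted by $\rho_t$ is
\[
\delta_tv=\frac{\nabla\cdot(\rho_tv)}{\rho_t}=\nabla\cdot v+\langle s_t,v\rangle .
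\]
It acts on a matrix field row by row, so that $\delta_tB=\sum_j(\partial_jB)e_j+Bs_t$.

\paragraph{Two standard facts.}
The first is integration by parts. If $v$ is $C^1$ and both $v$ and $\delta_tv$ are $\rho_t$-integrable, then
\begin{equation}\label{eq:ibp}
\E_{\rho_t}[\delta_tv]=0.
\end{equation}
To see this, let $\chi_R(x)=\chi(x/R)$, where $\chi\colon\R^d\to[0,1]$ is smooth, compactly supported and equal to $1$ near the origin. Then $\E_{\rho_t}[\chi_R\,\delta_tv]=-\E_{\rho_t}\langle\nabla\chi_R,v\rangle=O(1/R)$, and we let $R\to\infty$.

The second is the Donsker--Varadhan formula \citep[Lemma~1.4.3]{dupuis1997}. For any probability measures $\mu,\nu$ on $\R^d$,
\begin{equation}\label{eq:dv}
\KL{\mu}{\nu}=\sup_\varphi\left\{\E_\mu[\varphi]-\ln\E_\nu[e^\varphi]\right\},
\end{equation}
where $\varphi$ ranges over bounded measurable functions. The supremum over $C_c^\infty(\R^d)$ is the same, since each such $\varphi$ is the $(\mu+\nu)$-a.e.\ limit of a uniformly bounded sequence in $C_c^\infty(\R^d)$.

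\section{Formal statement and proof of the convergence guarantee}\label{app:main}

The following hypotheses are contained in Assumption~1 of \citet{fang2025}. They are in force from now on, together with $h\le\frac1{8L+4}$ and $T\ge\frac14$.

\begin{assumption}[\textbf{Target distribution}]\label{ass}
The moment $M_2=\E_{p_0}\|x\|^2$ is finite. There is $L\ge1$ such that, for every $t\in[0,T]$, the function $\ln p_t$ is differentiable on $\R^d$ with $L$-Lipschitz gradient.
\end{assumption}

As in that paper, put $H_t(x)=\max_j\|\partial_j\nabla^2\ln p_t(x)\|_\op$ for $t>0$, and
\[
C_p=\frac1T\int_0^T\E_{p_t}\|\nabla\ln p_t\|^2\,dt,\qquad
H^2=\frac1T\int_0^T\E_{p_t}[H_t^2]\,dt.
\]

\begin{theorem}[\textbf{Convergence guarantee}]\label{thm:formal}
Let Assumption~\ref{ass} hold, with $h\le\frac1{8L+4}$ and $T\ge\frac14$. Then the backward and hybrid samplers both satisfy
\[
\KL{p_0}{q_T}\le(d+M_2)e^{-2T}+h^2T\left[d+M_2+144L^2C_p+36d^2H^2\right].
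\]
\end{theorem}

\begin{proof}
Let $c$ be as in \eqref{eq:common}. Then $0\le1-c\le h\le\frac1{12}$, and in particular $4c^2\ge3$. For $kh\le t<(k+1)h$, write $\tau=t-kh$ and define
\[
a_t(x)=(1-c)b_t(x)-c\tau x,\qquad
J_t=I-c\tau\nabla b_t,\qquad
B_t=J_t-c^2J_t^{-1},\qquad
r_t=a_t-\delta_tB_t.
\]
The symmetric matrix $J_t$ is invertible because $\|J_t-I\|_\op\le h(2L+1)\le\frac14$. The next proposition, proved in Appendix~\ref{app:prop}, says that the residual $r_t$ accounts for the whole error of a step.

\begin{proposition}\label{prop}
For $k=0,\dots,N-1$,
\[
\KL{\rho_{(k+1)h}}{q_{(k+1)h}}\le\KL{\rho_{kh}}{q_{kh}}+\frac1{4c^2}\int_{kh}^{(k+1)h}\E_{\rho_t}\|r_t\|^2\,dt.
\]
\end{proposition}

The residual and the initial error are controlled by two lemmas, proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:size}
Let $\|\cdot\|_*$ be the operator norm or the Frobenius norm. At every $t<T$ and $x\in\R^d$,
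\[
\|a_t\|\le h(\|x\|+2\|s_t\|),\qquad
\|B_t\|_*\le5h(\|I\|_*+\|A_t\|_*),\qquad
\|\partial_jB_t\|_*\le6h\|\partial_jA_t\|_*.
\]
\end{lemma}

\begin{lemma}\label{lem:init}
We have $\KL{\rho_0}{q_0}\le(d+M_2)e^{-2T}$.
\end{lemma}

Iterating Proposition~\ref{prop} from the bound of Lemma~\ref{lem:init} gives
\begin{equation}\label{eq:sum}
\KL{p_0}{q_T}\le(d+M_2)e^{-2T}+\frac13\int_0^T\E_{\rho_t}\|r_t\|^2\,dt.
\end{equation}
By Lemma~\ref{lem:size} with the operator norm,
\[
\|r_t\|\le\|a_t\|+\|B_t\|_\op\|s_t\|+\sum_j\|\partial_jB_t\|_\op
\le h\left(\|x\|+12L\|s_t\|+6dH_{T-t}\right).
\]
Hence $\frac13\|r_t\|^2\le h^2(\|x\|^2+144L^2\|s_t\|^2+36d^2H_{T-t}^2)$. Insert this in \eqref{eq:sum}, and use $\E_{p_t}\|x\|^2=e^{-2t}M_2+(1-e^{-2t})d\le d+M_2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

The score is smooth for $t<T$. To reach $t=T$ we need one more fact, also proved in Appendix~\ref{app:aux}.

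\begin{lemma}\label{lem:cont}
The map $(t,x)\mapsto s_t(x)$ is continuous on $[0,T]\times\R^d$. In particular, $s_t$ has at most linear growth, uniformly in $t$.
\end{lemma}

We may assume that the right-hand side of the proposition is finite. Measure time from $kh$, so that $t=\tau$ runs over $[0,h]$ and $X_t,\rho_t,b_t,\dots$ denote the objects at time $kh+t$.

\paragraph{Step 1: Transform the exact process.}
Let $F_t(x)=x-ct\,b_t(x)$ and $Y_t=F_t(X_t)$, so that $Y_0=X_0$. The map $F_h$ is the identity minus a $\frac14$-Lipschitz map, hence a homeomorphism of $\R^d$. By \eqref{eq:common}, the divergence we must bound is therefore
\begin{equation}\label{eq:goal}
\KL{\operatorname{Law}(X_h)}{\operatorname{Law}(\hX_{k+1})}
=\KL{\operatorname{Law}(Y_h)}{\operatorname{Law}(\hX_k+c\sqrt{2h}\,z_k)}.
\end{equation}
Let $\cL=\partial_t+b_t\cdot\nabla+\Delta$ be the space-time generator of \eqref{eq:reverse}, acting entrywise. The OU Fokker--Planck equation, read backwards in time, is $\partial_t\rho_t=-\Delta\rho_t-\nabla\cdot(x\rho_t)$. Dividing by $\rho_t$ and then taking the gradient gives
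\[
\partial_t\ln\rho_t=-\nabla\cdot s_t-\|s_t\|^2-\langle x,s_t\rangle-d,
\qquad
\partial_ts_t=-\Delta s_t-A_tb_t-s_t.
\]
Since $\cL x=b_t$, it follows that
\begin{equation}\label{eq:score}
\cL s_t=-s_t,\qquad\cL b_t=b_t-2s_t=x,\qquad\cL F_t=b_t-cb_t-ctx=a_t.
\end{equation}
Also $\nabla F_t=J_t$. Thus $Y$ is continuous on $[0,h]$ by Lemma~\ref{lem:cont}, and for $t<h$ It\^o's formula gives
\[
dY_t=a_t(X_t)\,dt+\sqrt2\,J_t(X_t)\,dW_t.
\]

\paragraph{Step 2: Compare with the heat flow.}
Fix $\varphi\in C_c^\infty(\R^d)$ and set
\[
u_t(y)=\ln\E\exp\varphi\bigl(y+c\sqrt{2(h-t)}\,z\bigr),\qquad g_t=(\nabla u_t)\circ F_t.
\]
The function $u$ and its derivatives are bounded, and $u_h=\varphi$. The backward heat equation for $e^{u_t}$ reads $\partial_tu_t=-c^2(\Delta u_t+\|\nabla u_t\|^2)$. By It\^o's formula, the drift of $u_t(Y_t)$ is the value at $X_t$ of
\[
-c^2\|g_t\|^2+\langle g_t,a_t\rangle+\Tr\left[\nabla^2u_t(F_t)\,(J_t^2-c^2I)\right].
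\]
Now $J_t^2-c^2I=J_tB_t$, and $\nabla^2u_t(F_t)J_t=\nabla g_t$ by the chain rule. Since $B_t$ is symmetric, the trace equals
\[
\Tr[\nabla g_t\,B_t]=\delta_t(B_tg_t)-\langle g_t,\delta_tB_t\rangle.
\]
The fields $g_t$, $\nabla g_t$ and $B_t$ are bounded, and $\delta_tB_t=a_t-r_t$ is $\rho_t$-integrable for almost every $t$. For these $t$, the term $\delta_t(B_tg_t)$ has mean zero by \eqref{eq:ibp}. The stochastic integral in $u_t(Y_t)$ has a bounded integrand, so it has mean zero too. Therefore
\begin{equation}\label{eq:dual}
\E\varphi(Y_h)-\E u_0(X_0)
=\int_0^h\E_{\rho_t}\left[\langle g_t,r_t\rangle-c^2\|g_t\|^2\right]dt
\le\frac1{4c^2}\int_0^h\E_{\rho_t}\|r_t\|^2\,dt.
\end{equation}

\paragraph{Step 3: Take the supremum.}
By the definition of $u_0$, we have $\E e^{\varphi(\hX_k+c\sqrt{2h}z_k)}=\E e^{u_0(\hX_k)}$. Hence \eqref{eq:dv}, with test function $u_0$, gives
\[
\E u_0(X_0)-\ln\E e^{\varphi(\hX_k+c\sqrt{2h}z_k)}\le\KL{\operatorname{Law}(X_0)}{\operatorname{Law}(\hX_k)}.
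\]
Add this to \eqref{eq:dual} and take the supremum over $\varphi$. By \eqref{eq:dv} again, the left-hand side becomes \eqref{eq:goal}. \qed

\section{Proofs of auxiliary lemmata}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:size} -- Size of the Residual}
We have $a_t=(1-c-c\tau)x+2(1-c)s_t$, and both $1-c$ and $c\tau$ lie in $[0,h]$. This gives the first bound. Next, $J_t-I=-c\tau(I+2A_t)$ and $\|J_t^{-1}\|_\op\le\frac43$, while
\[
B_t=(I+c^2J_t^{-1})(J_t-I)+(1-c^2)I,\qquad
\partial_jB_t=\partial_jJ_t+c^2J_t^{-1}(\partial_jJ_t)J_t^{-1}.
\]
Hence $\|B_t\|_*\le\frac73h(\|I\|_*+2\|A_t\|_*)+2h\|I\|_*$ and $\|\partial_jB_t\|_*\le\frac{25}9\cdot2h\|\partial_jA_t\|_*$. \qed

\subsection{Proof of Lemma~\ref{lem:init} -- Initial Error}
This is the usual convexity argument; see, for example, \citet{benton2024}. Put $\alpha=e^{-2T}$, so $\alpha\le\frac23$. The law $\rho_0=p_T$ is the mixture of $\cN(\sqrt\alpha\,x,(1-\alpha)I)$ over $x\sim p_0$. By convexity of KL and its formula for Gaussians,
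\[
\KL{\rho_0}{q_0}\le\frac{\alpha M_2}2+\frac d2\left(\ln\frac1{1-\alpha}-\alpha\right)
\le\frac{\alpha M_2}2+\frac{d\alpha^2}{2(1-\alpha)}\le\alpha(d+M_2),
\]
where the middle step uses $\ln\frac1{1-\alpha}\le\frac\alpha{1-\alpha}$. \qed

\subsection{Proof of Lemma~\ref{lem:cont} -- Continuity of the Score}
Recall that $s_T=\nabla\ln p_0$. Integrating $p_0(x+y)\ge p_0(x)\exp(\langle s_T(x),y\rangle-\frac L2\|y\|^2)$ over $y$ gives
\[
p_0(x)\le(L/2\pi)^{d/2}\,e^{-\|s_T(x)\|^2/(2L)}.
\]
So the continuous functions $p_0$ and $\nabla p_0=p_0s_T$ are bounded. Since $p_t(x)=e^{td}\,\E\,p_0(e^tx-\sqrt{e^{2t}-1}\,z)$, dominated convergence shows that $p_t(x)>0$ and $\nabla p_t(x)$ are jointly continuous for $t\ge0$. So is their ratio. Finally, $\|s_t(x)\|\le\max_{t'\in[0,T]}\|s_{t'}(0)\|+L\|x\|$. \qed

\section{Extension: a bound without third derivatives}\label{app:extra}

The proof of Theorem~\ref{thm:formal} is complete. It estimated $\delta_tB_t$ pointwise. Estimating it in mean square instead removes $H$ and $C_p$.

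\begin{theorem}\label{thm:extra}
Under the hypotheses of Theorem~\ref{thm:formal}, both samplers satisfy
\[
\KL{p_0}{q_T}\le(d+M_2)e^{-2T}+h^2T\left[2M_2+910\,dL^2\right].
\]
\end{theorem}

\begin{proof}
Let $t<T$. Applying \eqref{eq:ibp} to $v=s_t$ gives $\E_{\rho_t}\|s_t\|^2=-\E_{\rho_t}\Tr A_t\le dL$. Put
\[
D_t=\sum_j\|\partial_jA_t\|_\Fr^2+L\|A_t\|_\Fr^2.
\]

We first bound $\delta_tB_t$ in terms of $D_t$, using the integrated Bochner identity \citep[cf.][]{bakry2014}. Let $v$ be a smooth, compactly supported vector field. Since $\partial_i(\delta_tv)=\delta_t(\partial_iv)+(A_tv)_i$, two integrations by parts give
\[
\E_{\rho_t}(\delta_tv)^2=-\E_{\rho_t}\langle v,\nabla\delta_tv\rangle
=\E_{\rho_t}\left[\Tr\bigl((\nabla v)^2\bigr)-\langle v,A_tv\rangle\right]
\le\E_{\rho_t}\left[\|\nabla v\|_\Fr^2+L\|v\|^2\right].
\]
The resulting inequality extends to bounded smooth $v$: apply it to $\chi_Rv$ and use Fatou's lemma. Summing it over the rows of $B_t$ and using Lemma~\ref{lem:size} with the Frobenius norm, we get
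\begin{equation}\label{eq:bochner}
\E_{\rho_t}\|\delta_tB_t\|^2\le50h^2\left(\E_{\rho_t}D_t+dL\right).
\end{equation}

Next we bound the time integral of $D_t$. Differentiating the first identity in \eqref{eq:score} gives $\cL A_t=-2A_t-2A_t^2$, a form of the covariance equation of stochastic localization \citep{eldan2013}. The rule $\cL(\psi^2)=2\psi\cL\psi+2\|\nabla\psi\|^2$ then yields
\[
\cL\|s_t\|^2=2\|A_t\|_\Fr^2-2\|s_t\|^2,\qquad
\cL\|A_t\|_\Fr^2=2\sum_j\|\partial_jA_t\|_\Fr^2-4\Tr(A_t^2+A_t^3).
\]
As $\Tr(A_t^2+A_t^3)\le2L\|A_t\|_\Fr^2$, the nonnegative function $V_t=\|A_t\|_\Fr^2+5L\|s_t\|^2$ satisfies
\[
\cL V_t\ge2D_t-10L\|s_t\|^2.
\]
Fix $T'<T$ and let $\sigma_n=T'\wedge\inf\{t:\|X_t\|\ge n\}$. It\^o's formula gives
\[
2\,\E\int_0^{\sigma_n}D_t(X_t)\,dt\le\E V_{\sigma_n}(X_{\sigma_n})+10TdL^2.
\]
The function $V_t$ has at most quadratic growth, uniformly in $t$, and $\E\sup_{t\le T}\|X_t\|^2<\infty$ for the OU process. Thus $\E V_{\sigma_n}(X_{\sigma_n})\to\E_{\rho_{T'}}V_{T'}\le6dL^2$. Letting $n\to\infty$ and then $T'\uparrow T$, we obtain by monotone convergence
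\begin{equation}\label{eq:dissipation}
\int_0^T\E_{\rho_t}D_t\,dt\le(3+5T)dL^2\le17TdL^2.
\end{equation}

Finally, $\frac13\|r_t\|^2\le\|a_t\|^2+\|\delta_tB_t\|^2$, and Lemma~\ref{lem:size} gives $\E_{\rho_t}\|a_t\|^2\le h^2(2M_2+10dL)$. Substituting these bounds, \eqref{eq:bochner} and \eqref{eq:dissipation} into \eqref{eq:sum} proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The chosen $T$ is at least $\frac12\ln2>\frac14$, and it makes the first term in Theorem~\ref{thm:extra} equal to $\varepsilon/2$. If $N\ge CLT^{3/2}\sqrt{d/\varepsilon}$, then $h\le2/(CL)$ and $h^2TdL^2\le\varepsilon/C^2$. For a large enough constant $C$, the step-size condition holds and the second term is at most $\varepsilon/2$.
\end{proof}

\end{document}
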